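# A short proof of the regret bound for UCRL2 with state-action equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Asadi and Maillard bound the regret of C-UCRL2, a version of UCRL2 that pools the observations of equivalent state-action pairs, by $\tilde O(D\sqrt{KCT})$. Here $D$ is the diameter, $C$ the number of classes, and $K$ a bound on the supports of the transitions. We give a short, self-contained proof for the same algorithm, with the same explicit constants, uniformly in $T$. Two parts of the usual analysis disappear. The episodes are not counted, because the confidence widths spent in an episode already pay for the change of policy that ends it. No convergence theory for value iteration is needed, because the optimistic Bellman operator contracts the span and its stopping test supplies everything else. The resulting bound has one term fewer than the original.

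## 1 Introduction

Consider a communicating Markov decision process (MDP) with finite state space $\mathcal S$ of size $S\ge2$, finite action space $\mathcal A$, transition kernel $p$, and rewards in $[0,1]$ with means $\mu(s,a)$. A learner follows a single trajectory and competes with the best long-run average reward. If many transition laws agree up to a relabelling of the states, their samples can be pooled. Asadi & Maillard (2018) formalize this as follows.

**Definition 1 (Profiles and classes)** *For each pair $(s,a)$, let the bijection $\sigma_{s,a}:\{1,\dots,S\}\to\mathcal S$ list the states by nonincreasing $p(\cdot|s,a)$. The profile of the pair is $i\mapsto p(\sigma_{s,a}(i)|s,a)$. Pairs with the same profile and mean reward form a class. We write $\mathcal C$ for the set of classes, $C=|\mathcal C|$, and $p_c$ for the profile of class $c$.*

Their main theorem bounds the regret of a learner that is given $\mathcal C$ and $\sigma$. Our purpose is to prove it more simply.

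**Literature overview** The closest analyses are those of Asadi & Maillard (2018) and its successor, Asadi et al. (2019). Both adapt the proof for UCRL2 by Jaksch et al. (2010), which has a streamlined textbook version in Lattimore & Szepesvári (2020, Chapter 38). All of these bound the number of episodes in a separate step.

They also need some theory of the optimistic planning problem. Jaksch et al. prove that Extended Value Iteration (EVI) converges by adapting a convergence proof of Puterman (1994). Lattimore and Szepesvári work with an exact solution of the optimistic optimality equation. Fruit et al. (2020), who use other confidence sets, apply an aperiodicity transformation.

We keep the optimistic regret decomposition of Jaksch et al. and borrow several other ideas.

- Lemma 1 is the method of mixtures (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011). Like Asadi and Maillard, we combine it with the union bound over subsets of Weissman et al. (2003).
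- Lemma 2 joins two known facts: a solution of the Bellman inequality bounds the gain (Puterman, 1994), and the diameter bounds its span (Bartlett & Tewari, 2009; Lattimore & Szepesvári, 2020).
- Lemma 3 is a nonlinear form of Doeblin's contraction argument. We have not seen it stated for EVI.
- The upper bound in Lemma 4 is due to Jaksch et al., and we prove it by the standard telescoping of square roots. The use of one potential for both estimation error and policy changes has a precedent in the rarely switching linear bandit algorithm of Abbasi-Yadkori et al. (2011).

**Outline and contribution** Section 2 fixes the notation, Section 3 states the algorithm and the theorem, and Section 4 explains how episodes are paid for. All proofs are in the appendices. The table compares them with the argument that Asadi and Maillard inherit from Jaksch et al.

| Task | Earlier argument | This paper |
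|---|---|---|
| Policy changes | Count the doublings of each class, then use convexity | Absorbed in the sum of widths |
| Termination of EVI | Convergence theory of undiscounted value iteration | One-step contraction |
| Optimism and span | Gain guarantee for EVI, and a separate bound on its iterates | Both follow from one Bellman inequality |
| Sum of widths | Induction | Telescoping |

The only results we import are Hoeffding's lemma, Ville's inequality and optional stopping, each stated where it is used. The gain of an optimistic MDP never appears.

## 2 Setup and notations

For $u:\mathcal S\to\mathbb R$ and a measure $q$ on $\mathcal S$, write $qu=\sum_s q(s)u(s)$ and $\operatorname{sp}(u)=\max u-\min u$. Let $g_\star$ be the optimal long-run average reward. The diameter $D\ge1$ is the maximum, over $s\ne s'$, of the least expected time in which a policy reaches $s'$ from $s$.

Fix $\delta\in(0,1/2]$, and fix $K\in\{2,\dots,S\}$ such that every profile is supported on $\{1,\dots,K\}$. (The original statement is vacuous for larger $\delta$ and undefined for $K=1$.) As in the original theorem, $\mu$ is known. Remark 3 removes this assumption.

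**Definition 2 (Effective regret)** *If the learner plays $(s_t,a_t)$ at time $t$, its effective regret is*
$$\mathfrak R(T)=\sum_{t=1}^T\big(g_\star-\mu(s_t,a_t)\big).$$

We use two general facts, proved in Appendices A and B.

**Lemma 1 (Time-uniform concentration)** *Let $(\mathcal F_t)$ be a filtration. Let $I_t\in\{0,1\}$ be $\mathcal F_t$-measurable and $X_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable. Put $V_T=\sum_{t\le T}I_t$ and $Y_T=\sum_{t\le T}I_t(\mathbb E[X_t|\mathcal F_t]-X_t)$. For $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$|Y_T|\le\sqrt{\frac{V_T+1}{2}\ln\frac{\sqrt{V_T+1}}{\alpha}}\qquad\text{for all }T.$$

**Lemma 2 (Bellman inequality)** *Suppose that $h:\mathcal S\to\mathbb R$ and $g\le1$ satisfy $\mu(s,a)+p(\cdot|s,a)h\le h(s)+g$ for all $(s,a)$. Then $g_\star\le g$ and $\operatorname{sp}(h)\le D$.*

## 3 C-UCRL2 with known classes and profile mappings

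**Confidence sets** Let $c_t$ be the class of $(s_t,a_t)$, and let $x_t=\sigma_{s_t,a_t}^{-1}(s_{t+1})$ be the rank of the next state. Let $N_t(c)$ count the times $t'<t$ with $c_{t'}=c$, and let $\hat p_{t,c}$ be the empirical law of the corresponding ranks (an arbitrary law if there are none). Set $b_0=2$ and, for $n\ge1$,
$$b_n=\sqrt{\frac{2(1+1/n)L_n}{n}},\qquad L_n=\ln\frac{2C(2^K-2)\sqrt{n+1}}{\delta}.$$
This is the radius $b^W_n(\delta/(2C))$ of Asadi and Maillard. The plausible transitions for $(s,a)\in c$ are
$$Q_t(s,a)=\big\{q\in\mathcal P(\mathcal S):\ \|q\circ\sigma_{s,a}-\hat p_{t,c}\|_1\le b_{N_t(c)}\big\}.$$

**Definition 3 (C-UCRL2$(\mathcal C,\sigma)$)** *At the first time $t_k$ of episode $k$, form the operator*
$$(\mathcal B u)(s)=\max_{a\in\mathcal A}\ \max_{q\in Q_{t_k}(s,a)}\big(\mu(s,a)+qu\big).$$
*Run EVI: iterate $u_{i+1}=\mathcal Bu_i$ from $u_0=0$, and let $h_k$ be the first iterate with*
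$$\operatorname{sp}(\mathcal Bh_k-h_k)<1/\sqrt{t_k}.\tag{1}$$
*During the episode, play an action attaining the maximum in $(\mathcal Bh_k)(s_t)$. End the episode as soon as, for some class $c$, the number $\nu_k(c)$ of visits to $c$ within the episode reaches $n_k(c)=\max\{1,N_{t_k}(c)\}$.*

**Remark 1** *The original set of plausible MDPs also requires the pairs of a class to share one law, up to the maps $\sigma$. This does not change the values available to any single pair, so it does not change the operator of EVI. See also Asadi et al. (2019, Section 5.1).*

The algorithm is well defined by the next lemma, proved in Appendix B.

**Lemma 3 (Contraction)** *Let $\beta=\min_c\min\{1,b_{N_{t_k}(c)}/2\}>0$. Then $\operatorname{sp}(\mathcal Bu-\mathcal Bv)\le(1-\beta)\operatorname{sp}(u-v)$ for all $u,v$. In particular, EVI terminates.*

**Regret guarantee** Define
$$F(T)=\big(2D\sqrt{L_T}+2\big)(\sqrt2+1)\sqrt{CT}+D\sqrt{2(T+1)\ln\big(\sqrt{T+1}/\delta\big)}.$$

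**Theorem 1 (Regret of C-UCRL2$(\mathcal C,\sigma)$)** *With probability at least $1-3\delta/2$, for all $T\ge1$,*
$$\mathfrak R(T)\ \le\ F(T)\ \le\ F(T)+DC\log_2^+\frac{8T}{C}\ \le\ 17D\sqrt{CTK\ln(C\sqrt T/\delta)},$$
*where $\log_2^+=\max\{0,\log_2\}$.*

The proof is in Appendix C.

**Remark 2** *Theorem 1 of Asadi & Maillard (2018) consists of the last two bounds, with probability $1-2\delta$. It is printed with $\log_2$, and its proof uses an episode count stated for $T\ge C$. The positive part matters only when $T<C/8$, and there it cannot be omitted in general. Indeed, fix two states and one transition law of full support, and add actions with distinct mean rewards. At $T=1$ the printed bound tends to $-\infty$ as $C$ grows, while $\mathfrak R(1)\ge-1$.*

## 4 What the stopping criterion must guarantee

Give step $t$ of episode $k$ the weight $w_t=n_k(c_t)^{-1/2}$, and give the episode the sum of these weights,
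$$W_k=\sum_{c\in\mathcal C}\frac{\nu_k(c)}{\sqrt{n_k(c)}}.$$

**Lemma 4 (Weights)** *Cut the trajectory after step $T$, so that the last episode may be unfinished. Every finished episode has $W_k\ge1$, and $\sum_kW_k\le(\sqrt2+1)\sqrt{CT}$.*

Apart from martingale noise, an episode loses reward in three ways. Approximate planning costs at most $W_k$. Estimation error costs at most $D\sqrt{2L_T+1}\,W_k$. The change of policy costs at most $D$, which is at most $DW_k$ for a finished episode. Since
$$1+\sqrt{2L_T+1}\le2\sqrt{L_T}\qquad\text{when }L_T\ge4,\tag{2}$$
all three fit inside the first term of $F(T)$. When $L_T<4$, the bound is trivial.

The argument uses only two properties of the stopping criterion, which gives the following extension.

**Corollary 1 (Earlier replanning)** *Theorem 1 holds for any history-dependent stopping criterion that keeps $\nu_k(c)\le n_k(c)$ for all $c$ and ends an episode only when $W_k\ge1$.*

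This covers the pseudo-code of Asadi and Maillard, which waits until a saturated class is about to be played again. It also allows the hypothesis test of their Section 6 to be added to the doubling rule, provided the test is acted on only once $W_k\ge1$. It does not cover that test used alone. For another rule that replans before counts double, see Boone & Gaujal (2025).

## Conclusion

The regret bound of C-UCRL2 follows from one concentration inequality, one Bellman inequality and one sum of weights. The logarithmic bound on the number of episodes still describes the computational cost of the algorithm, but the regret theorem does not need it, even for its explicit constants.

## A Time-uniform concentration

**Proof of Lemma 1:** Hoeffding's lemma states that $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2/8}$ for $X\in[0,1]$ and real $\theta$. Hence $\exp(2\lambda Y_T-\lambda^2V_T/2)$ is a supermartingale for every real $\lambda$. So is its average over a standard Gaussian $\lambda$, which equals
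$$\frac1{\sqrt{V_T+1}}\exp\Big(\frac{2Y_T^2}{V_T+1}\Big).$$
Ville's inequality states that a nonnegative supermartingale started at $1$ stays below $1/\alpha$ forever with probability at least $1-\alpha$. Solving for $|Y_T|$ gives the claim. □

## B The Bellman inequality and the optimistic operator

**Proof of Lemma 2:** Under any policy started at $s$, the process
$$Z_n=h(s_{n+1})+\sum_{t=1}^n\big(\mu(s_t,a_t)-g\big)$$
is a supermartingale with bounded increments. By optional stopping, $\mathbb EZ_\tau\le Z_0=h(s)$ for every integrable stopping time $\tau$.

Take an optimal policy and $\tau=n$. Dividing by $n$ and letting $n\to\infty$ gives $g_\star\le g$. Next take a fastest policy to $s'$, with travel time $\tau$. Since $\mu-g\ge-1$, we get $h(s')-h(s)\le\mathbb E\tau\le D$. □

**Proof of Lemma 3:** Consider one set $Q=Q_{t_k}(s,a)$, with centre $\hat q$ and radius $b$, and let $\eta=\min\{1,b/2\}\ge\beta$. The measure $\min(q,\hat q)$ has mass $1-\frac12\|q-\hat q\|_1$. So a law $q$ lies in $Q$ exactly when it dominates some measure $\rho$ of mass $1-\eta$ with $0\le\rho\le\hat q$. The remaining mass $\eta$ can be placed anywhere, and therefore
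$$\max_{q\in Q}qu=\eta\max u+\max_\rho\rho u.$$
Put $d=\max u-\max v$, so that $d\le\max(u-v)$. Then
$$\max_{q\in Q}qu-\max_{q\in Q}qv\le\eta d+(1-\eta)\max(u-v)\le\beta d+(1-\beta)\max(u-v).$$
The right side does not depend on $(s,a)$, so it bounds $\max(\mathcal Bu-\mathcal Bv)$. Exchange $u$ and $v$ and add the two bounds. The terms $\pm\beta d$ cancel, which proves the contraction. Thus $\operatorname{sp}(u_{i+1}-u_i)\to0$, and (1) is eventually met. □

## C Regret analysis of C-UCRL2$(\mathcal C,\sigma)$

**Proof of Lemma 4:** A finished episode has a class with $\nu_k(c)=n_k(c)$, and this class contributes $\sqrt{n_k(c)}\ge1$ to $W_k$.

For any $k$ and $c$, both $N=N_{t_k}(c)$ and $\nu=\nu_k(c)$ are at most $n_k(c)$. Hence $\sqrt{N+\nu}+\sqrt N\le(\sqrt2+1)\sqrt{n_k(c)}$, and so
$$\frac{\nu}{\sqrt{n_k(c)}}\le(\sqrt2+1)\big(\sqrt{N+\nu}-\sqrt N\big).$$
This telescopes in $k$, and $\sum_c\sqrt{N_{T+1}(c)}\le\sqrt{CT}$ by Cauchy–Schwarz. □

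**Proof of Theorem 1 and Corollary 1:**

**The good event** Let $\mathcal F_t$ be the history up to and including $a_t$. Apply Lemma 1 to the following sequences.

(a) For each class $c$ and each nonempty proper subset $J$ of $\{1,\dots,K\}$, take $I_t=\mathbb I\{c_t=c\}$, $X_t=\mathbb I\{x_t\in J\}$ and $\alpha=\delta/(2C(2^K-2))$.

(b) Take $I_t=1$, $\alpha=\delta$ and, with $k$ the episode containing $t$,
$$X_t=\frac{h_k(s_{t+1})-\min h_k}{\max\{D,\operatorname{sp}(h_k)\}}.$$

All the conclusions hold together with probability at least $1-3\delta/2$, and we work on this event. For $n=N_t(c)\ge1$, (a) gives
$$\|\hat p_{t,c}-p_c\|_1=2\max_J|\hat p_{t,c}(J)-p_c(J)|\le\frac2n\sqrt{\frac{(n+1)L_n}2}=b_n.$$
As $b_0=2$, it follows that $p(\cdot|s,a)\in Q_t(s,a)$ for all $t,s,a$. Now fix $T$ and write $L=L_T$.

**Control of one step** Let $t\le T$ belong to episode $k$. Put $h=h_k$ and $g=\max(\mathcal Bh-h)$. We have $u_1\le u_0+1$, and $\mathcal B$ is monotone and commutes with adding constants. So $u_{i+1}\le u_i+1$ for all $i$, and $g\le1$. Since the true transitions are plausible,
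$$\mu(s,a)+p(\cdot|s,a)h\le(\mathcal Bh)(s)\le h(s)+g\qquad\text{for all }(s,a).$$
Lemma 2 gives $g_\star\le g$ and $\operatorname{sp}(h)\le D$.

Let $q_t\in Q_{t_k}(s_t,a_t)$ attain the maximum in $(\mathcal Bh)(s_t)$. By (1) and $n_k(c_t)\le t_k$, we have $\mu(s_t,a_t)+q_th-h(s_t)\ge g-w_t$. Writing $p_t=p(\cdot|s_t,a_t)$ and $\xi_t=p_th-h(s_{t+1})$, we obtain
$$g_\star-\mu(s_t,a_t)\le w_t+(q_t-p_t)h+\xi_t+h(s_{t+1})-h(s_t).\tag{3}$$
Both $q_t$ and $p_t$ lie in a ball of radius $b_n$, where $n=N_{t_k}(c_t)$. Hence
$$(q_t-p_t)h\le\tfrac12\|q_t-p_t\|_1\operatorname{sp}(h)\le D\min\{1,b_n\}\le D\sqrt{2L+1}\;w_t.\tag{4}$$
For the last inequality, note that $\sqrt{2L+1}\,w_t\ge1$ if $n\le2L$, while $nb_n^2\le2L+2L/n\le2L+1$ if $n>2L$.

**Final control** Sum (3) over $t\le T$. Within episode $k$, the differences $h(s_{t+1})-h(s_t)$ add up to at most $D$. By Lemma 4, this is at most $DW_k$ for every episode but the last. The denominators in (b) all equal $D$, so
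$$\sum_{t\le T}\xi_t\le DG,\qquad\text{where }G=\sqrt{\frac{T+1}2\ln\frac{\sqrt{T+1}}\delta}\ge\sqrt{\ln(2\sqrt2)}>1.$$
With (4) and the upper bound of Lemma 4, this gives
$$\mathfrak R(T)\le\big(1+D+D\sqrt{2L+1}\big)(\sqrt2+1)\sqrt{CT}+D+DG.\tag{5}$$

If $L\ge4$, then $1\le\frac12\sqrt L$ and $\sqrt{2L+1}\le\frac32\sqrt L$, which proves (2). Also $D+DG\le2DG$, and $2DG$ is the second term of $F(T)$. So (5) gives $\mathfrak R(T)\le F(T)$.

If $L<4$, then $e^L\ge8\sqrt{T+1}$ shows that $L>1$ and $\sqrt T<7$. So $\mathfrak R(T)\le T\le7\sqrt T\le F(T)$.

The stopping criterion entered only through the conclusions of Lemma 4. These also hold under the hypotheses of Corollary 1.

**The constant 17** Let $\ell=\ln(C\sqrt T/\delta)\ge\ln2$ and $H=D\sqrt{CTK\ell}$. Since $K\ge2$ and $T+1\le2T$,
$$K\ell\ge1,\qquad L\le\ell+(K+\tfrac32)\ln2\le\tfrac94K\ell,\qquad\ln\frac{\sqrt{T+1}}\delta\le\tfrac32\ell\le\tfrac34K\ell.$$
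The two terms of $F(T)$ are therefore at most $5(\sqrt2+1)H$ and $\sqrt3H$. The inequality $\ln y\le2\sqrt y/e$ gives $DC\log_2^+(8T/C)\le3.01\,H$. Finally, $5(\sqrt2+1)+\sqrt3+3.01<17$. □

**Remark 3 (Unknown mean rewards)** *In this variant, $\mathcal B$ uses $\mu^+=\min\{1,\hat\mu+b'_n/2\}$. Here $\hat\mu$ is the pooled empirical mean, and $b'_n$ is $b_n$ with $L_n$ replaced by $L'_n=\ln(4C\sqrt{n+1}/\delta)$. Apply Lemma 1 also to the rewards of each class, with $\alpha=\delta/(4C)$. Then $\mu\le\mu^+\le1$, so Lemma 2 applies as before. As in (4), the right side of (3) gains at most $\min\{1,b'_n\}\le\sqrt{2L'_T+1}\,w_t$. Since $L'_T\ge2$, we have $2L'_T+1\le4(L'_T-\ln2)$. Thus, with probability at least $1-7\delta/4$, for all $T$,*
$$\mathfrak R(T)\le F(T)+\sqrt{4\ln\big(2C\sqrt{T+1}/\delta\big)}\,(\sqrt2+1)\sqrt{CT}.$$
*The additional term is the one in Appendix F of Asadi & Maillard (2018).*
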